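# Extremum-weighted group lasso and the selection of correlated markers at the threshold for testing one function

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- Under a sparse eigenvalue condition, extremum weights select markers at a signal strength that depends only logarithmically on the group size.
- For Gaussian errors with known covariance, well-conditioned designs and any class of effects, selection reduces to testing one function.
- Necessary and sufficient tuning conditions are obtained in fixed dimension.

**Keywords:** Adaptive group lasso; Integrative group lasso; Minimax selection; Sparse eigenvalue; Varying-coefficient regression

**ABSTRACT**

Pan and Zhao (2016) selected time-varying marker effects by group lasso procedures weighted through the extremum of each coefficient group, and studied consistency in fixed dimension. Here their weights are used to compare pairs of models. The winning model initializes the adaptive procedure and singles out a local minimizer of the integrative one. Suppose that at most $s$ of $P$ markers are active, that any $2s$ columns of the design have smallest Gram eigenvalue of order $n$, and that the errors are sub-Gaussian with arbitrary dependence within subjects. Both procedures then recover the active set if every active marker has one coefficient, among $J$, exceeding a constant times $\sqrt{\log(PJ)/n}$. For white Gaussian coefficient errors and normalized columns this order is optimal. On one such design, all rotation-invariant methods and all time-by-time methods need a signal larger by a power of $J$ or of $s$. For Gaussian errors with known covariance and an arbitrary class of effects, selection is shown to be equivalent to one test of level $\delta/P$, where $\delta$ is the error probability. The equivalence holds up to a factor of 13 times a sparse condition number in the sample size. Finally, exact tuning conditions are derived for the global minimizers in fixed dimension. The model comparison requires a search that is exponential in $s$.

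## 1. Introduction

When each marker acts through a vector of spline coefficients, the group lasso (Yuan and Lin, 2006) and its adaptively weighted versions (Zou, 2006; Wei et al., 2011) are natural tools for selection. Pan and Zhao (2016) argued that the markers of interest are those with a large effect during some period, and let the penalty weight decay exponentially in the largest coefficient of a group. Their Theorem 4.1 asserts consistency and sparsistency with the number of markers $P$, the group size $J$ and the effects all fixed. In that regime every nonzero group eventually becomes obvious, so the theorem cannot show what the extremum gains.

High-dimensional theory for groups measures an effect by its Euclidean norm. With $n$ subjects, guarantees for the group lasso and the group MCP ask for a norm of order $\sqrt{(J+\log P)/n}$ (Lounici et al., 2011; Huang et al., 2012). Zhang et al. (2026) dispense with near-orthogonality, but each omitted group must contribute order $J\log n+\log P$ to the residual sum of squares. The longitudinal analysis of Lu et al. (2026) assumes group irrepresentability. Bounds for the sparse group lasso involve the number of nonzero coefficients (Cai et al., 2022), so they do not help when a peak sits on a background of small fluctuations.

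One can instead work coefficient by coefficient. In the normal means model this removes the polynomial dependence on $J$ for peaked effects (Kolar et al., 2011). For correlated designs, such guarantees rest on incoherence (Lounici, 2008; Jalali et al., 2010). Thresholds for several other classes of effects are known in sequence and white noise models (Ingster and Stepanova, 2014; Butucea et al., 2023). For $J=1$, subset selection attains optimal rates under an eigenvalue condition alone (Gao and Aragam, 2025).

We show that a lower bound on sparse eigenvalues suffices for every $J$. With sub-Gaussian errors, the extremum weights select at signal strength $\sqrt{\log(PJ)/n}$, whatever the other coefficients of the active markers may be. Neither family of methods above can do so in general, as we prove in Section 5. With Gaussian errors of known covariance, the argument extends to every class of effects: a test for one function can be converted into a selector for correlated markers, and conversely. We know of no earlier result of either kind. We also determine the tuning region in the fixed-dimensional setting of Pan and Zhao (2016). For global minimizers it is the same for their two estimators.

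Several ingredients are borrowed. Estimation by pairwise tests goes back to Le Cam and Birgé (see Birgé, 2006), and Gao et al. (2023) run a tournament among supports with a different score. Exponential moment bounds for tests are used as in Goldenshluger et al. (2015). Adding noise to decorrelate least squares estimates appears in Li and Fithian (2021), and the Lipschitz property of a smoothed test in Salman et al. (2019).

Section 2 sets out the model and Section 3 the procedures. Section 4 states the theorems, Section 5 compares them with existing approaches, and Section 6 concludes. All proofs are in Appendix A.

## 2. Weighted group lasso and the extremum of an effect

Subjects $i=1,\dots,n$ are observed at common times $t_1,\dots,t_T$, with

$$y_{ik}=\beta_0(t_k)+\sum_{p=1}^P x_{ip}\beta_p(t_k)+\epsilon_{ik}.$$

Write $Y=[y_{ik}]$ and $X=[x_{ip}]$. We condition on $X$ and assume that its columns $x_1,\dots,x_P$ are centered. Let $B$ be a $J\times T$ basis matrix of rank $J$, such as cubic B-splines or $I_T$. The coefficient row of marker $p$ is

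$$\Theta_p=(\beta_p(t_1),\dots,\beta_p(t_T))\,B'(BB')^{-1}.$$

Whether or not the effects are splines,

$$Z:=YB'(BB')^{-1}=\mathbf 1\Theta_0+X\Theta+\Xi, \tag{1}$$

where $\Theta$ has rows $\Theta_1,\dots,\Theta_P$. The error rows $\xi_i$ of $\Xi$ are assumed independent, with

$$\mathbb E\exp(\xi_iu)\le\exp(u'\Gamma u/2)\quad\text{for all }u\in\mathbb R^J. \tag{2}$$

Here $\Gamma$ is any nonzero positive semidefinite matrix, and we put $v^2=\max_j\Gamma_{jj}$. By *Gaussian errors* we mean $\xi_i\sim N(0,\Gamma)$ with $\Gamma$ nonsingular. The model of Pan and Zhao (2016) is the case $\Gamma\propto(BB')^{-1}$.

Because the columns are centered, the unpenalized intercept separates from the fit, and we may take $\mathrm{SSE}(\Theta)=\|Y-X\Theta B\|_F^2$. With $w(z)=\exp(-\|z\|_\infty/\sigma)$, the adaptive and integrative objectives of Pan and Zhao (2016) are

$$\mathrm{SSE}(\Theta)+\lambda\sum_p w(\hat\Theta^0_p)\|\Theta_p\|, \tag{3}$$

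$$\mathrm{SSE}(\Theta)+\lambda\sum_p w(\Theta_p)\|\Theta_p\|, \tag{4}$$

where $\hat\Theta^0$ is an initial estimator and $\|\cdot\|$ is the Euclidean norm.

Let $S(\Theta)$ be the set of nonzero rows, and fix an upper bound $1\le s\le P$ on its size. The design enters only through

$$\phi=\min_{1\le|U|\le 2s}\lambda_{\min}(X_U'X_U),\qquad \kappa=\max_p\|x_p\|^2 .$$

We assume $\phi>0$. For independent sub-Gaussian covariate rows with a well-conditioned covariance, both quantities are of order $n$ with high probability once $n\gtrsim s\log P$ (Rudelson and Zhou, 2013).

For a nonempty set $\mathcal A\subset\mathbb R^J\setminus\{0\}$, let $\mathcal C(\mathcal A)$ consist of the matrices with at most $s$ nonzero rows, all in $\mathcal A$. We write $\mathcal C(a)$ when $\mathcal A=\{z:\|z\|_\infty\ge a\}$. A *selector* is a possibly randomized set-valued function of $Z$; for $B=I_T$, $Z$ is the whole data set. Its *error* on a class is the supremum over that class of the probability that it differs from $S(\Theta)$.

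## 3. Estimating procedures

### 3.1. Pairwise comparison of models

For $|U|\le2s$, let $\Omega_U=(X_U'X_U)^{-1}$ and let $\tilde\Theta^U=\Omega_UX_U'Z$ be the least squares fit on $U$. Given a score $g:\mathbb R^J\to\mathbb R$ and two sets of size at most $s$, say that $S_1$ *beats* $S_2$ if

$$\sum_{p\in S_1\setminus S_2}g(\tilde\Theta^U_p)>\sum_{p\in S_2\setminus S_1}g(\tilde\Theta^U_p),\qquad U=S_1\cup S_2. \tag{5}$$

At most one set beats all the others. Let $\hat S$ be that set, with $\hat S=\emptyset$ if there is none. One pass through the candidates, keeping the current leader, and a second pass to check it, will find $\hat S$.

The *extremum score* with threshold $\tau>0$ is

$$g(z)=\|z\|_\infty-\tau=-\sigma\log\{e^{\tau/\sigma}w(z)\}.$$

With this score, (5) prefers the model with the smaller product of rescaled weights, evaluated at the joint fit. If one of the two models is true, the joint fit is unbiased. The small coefficients of active markers therefore cannot leak into other rows.

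### 3.2. Adaptive and integrative estimates

Let $\tilde\Theta$ be the least squares fit on $\hat S$, extended by zeros. Let $\hat\Theta^A$ minimize (3) with $\hat\Theta^0=\tilde\Theta$. Let $\hat\Theta^I$ minimize (4) over the box $\max_p\|\Theta_p-\tilde\Theta_p\|_\infty\le\sigma/2$. Define

$$G=\max_p\|x_p'(Y-X\tilde\Theta B)B'\|,\qquad \eta=\lambda\sum_pw(\tilde\Theta_p)\|\tilde\Theta_p\|,\qquad b=\lambda_{\min}(BB'),$$

and choose the tuning parameters so that

$$\lambda\ge7\big(G+\sqrt\kappa\,\|B\|_{\rm op}\big),\qquad \sigma\le\min_{p\in\hat S}\|\tilde\Theta_p\|_\infty,\qquad \eta<\min\{1,\phi b\sigma^2/4\}. \tag{6}$$

These conditions can be checked from the data. Under the extremum score, $\hat S$ beats $\hat S\setminus\{p\}$, so $\|\tilde\Theta_p\|_\infty>\tau$ for all $p\in\hat S$. Hence for any $\lambda$ meeting the first condition, the other two hold for all small $\sigma$.

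**Proposition 3.1.** *Under (6), both $\hat\Theta^A$ and $\hat\Theta^I$ have support $\hat S$ and lie within Frobenius distance $\sqrt{\eta/(\phi b)}<\sigma/2$ of $\tilde\Theta$. In particular, $\hat\Theta^I$ is a local minimizer of the unconstrained objective (4).*

Thus the comparison (5) does the selecting. It supplies the initial estimator for (3) and specifies which local minimizer of (4) to use.

## 4. Finite-sample and asymptotic properties

The first theorem allows all of $n$, $P$, $J$ and $s$ to vary.

**Theorem 4.1.** *Let $\delta\in(0,1)$ and*

$$\tau_0=v\sqrt{2\log(4PJ/\delta)/\phi}.$$

1. *Assume (2). Use the extremum score with $\tau\ge\tau_0$ and the tuning (6), and let $\Theta\in\mathcal C(\tau+\tau_0)$. With probability at least $1-\delta$,*
$$\hat S=S(\hat\Theta^A)=S(\hat\Theta^I)=S(\Theta).$$
*With probability at least $1-2\delta$, both estimators also satisfy*
$$\max_p\|\hat\Theta_p-\Theta_p\|_\infty\le v\sqrt{2\log(2sJ/\delta)/\phi}+\sigma/2 .$$

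2. *Assume Gaussian errors, $\delta\le1/20$ and $0<a\le\sqrt{2\lambda_{\min}(\Gamma)\log(PJ)/\kappa}$. Then every selector has error greater than $\delta$ on $\mathcal C(a)$.*

Taking $\tau=\tau_0$ shows that a signal of size $2\tau_0$ suffices. For $\Gamma=v^2I$, fixed $\delta$ and $PJ\to\infty$, this is within a factor $(2+o(1))\sqrt{\kappa/\phi}$ of the lower bound. Part 1 needs no incoherence condition, no sparsity within groups and no bound on $J$. The dependence within subjects may be unknown, since only a bound on the diagonal of $\Gamma$ is used. If the quantities in the theorem vary with $n$ and $\delta,\tau_0,\sigma\to0$, both estimators are consistent and sparsistent.

**Remark 4.1.** Let $t_k=k/T$, let the errors be independent $N(0,\varsigma^2)$, and let $|\beta_p(t)-\beta_p(t')|\le L|t-t'|^\alpha$ with $0<\alpha\le1$. Take the rows of $B$ to be indicators of consecutive blocks of between $h$ and $2h$ time points. Then $\Theta_p$ consists of block means and $v^2\le\varsigma^2/h$. Part 1 applies if every active marker has

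$$\max_k|\beta_p(t_k)|\ge L(2h/T)^\alpha+2\varsigma\sqrt{2\log(4PT/\delta)/(h\phi)} .$$

Suppose that $\phi\asymp n$ and that the value of $h$ balancing the two terms lies in $[1,T]$. The bound is then of order $\{\log(PT)/(nT)\}^{\alpha/(2\alpha+1)}$. This is the sup-norm testing rate for a single function (Lepski and Tsybakov, 2000), with $P$ appearing only inside the logarithm.

The second theorem shows that the link with single tests is general. Call $\mathcal A$ *detectable at precision* $r$ if some test based on one vector $V\sim N(\theta,\Gamma/r)$ rejects with probability at most $\delta/P$ when $\theta=0$, and with probability at least $1-\delta$ for every $\theta\in\mathcal A$.

**Theorem 4.2.** *Assume Gaussian errors with known $\Gamma$. Let $\delta\le1/20$, and let $\mathcal A\subset\mathbb R^J\setminus\{0\}$ be any nonempty set.*

1. *If some selector has error at most $\delta$ on $\mathcal C(\mathcal A)$, then $\mathcal A$ is detectable at precision $\kappa$.*

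2. *Suppose that $\mathcal A$ is detectable at precision $\phi/13$. Add to each $\tilde\Theta^U$ in (5) an independent centered Gaussian matrix with covariance $(\phi^{-1}I-\Omega_U)\otimes\Gamma$. Then there is a score $g$ for which $\hat S$ has error at most $\delta$ on $\mathcal C(\mathcal A)$.*

The proof constructs $g$ from the test, and Proposition 3.1 carries the conclusion over to $\hat\Theta^A$ and $\hat\Theta^I$. Since $\phi$ and $\kappa$ scale with the sample size, the necessary and the sufficient conditions differ by the factor $13\kappa/\phi$ in $n$. The constant does not depend on $s$, $J$, $P$, $\Gamma$ or $\mathcal A$, and no convexity, symmetry or smoothness is required of $\mathcal A$.

Any nonasymptotic testing bound therefore yields a selection bound under correlated designs. For example, take $\Gamma=I$ and combine the maximum test with the chi-square test (Baraud, 2002). For an absolute constant $C$, selection succeeds if each active marker satisfies at least one of

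$$\phi\|\Theta_p\|_\infty^2\ge C\log(PJ/\delta),\qquad \phi\|\Theta_p\|^2\ge C\big\{\sqrt{J\log(P/\delta)}+\log(P/\delta)\big\}.$$

We now return to fixed dimension. Pan and Zhao (2016) assume $\lambda_n/n\to0$, $\lambda_n/\sqrt n\to\infty$ and $\sigma_n\to0$, and add $\sqrt n\sigma_n\to\infty$ for the adaptive estimator only. We read the limiting probability in their statement as one.

**Theorem 4.3.** *Let $P$, $B$ and the law of the Gaussian errors be fixed. Suppose that $X'X/n$ has a positive definite limit and that $\sigma_n\to0$. Let $\hat\Theta$ be either a global minimizer of (4), or the minimizer of (3) with the full least squares fit as $\hat\Theta^0$. Then $\hat\Theta\to\Theta$ in probability and $\mathbb P\{S(\hat\Theta)=S(\Theta)\}\to1$ for every $\Theta$ if and only if*

$$\frac{\lambda_n}{\sqrt n}\to\infty,\qquad \sqrt n\,\sigma_n\log\frac{\lambda_n}{\sqrt n}\to\infty,\qquad \limsup_n\ \sigma_n\log\frac{\lambda_n}{n}\le0. \tag{7}$$

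This is an analogue for exponential weights of the tuning analysis in Pötscher and Schneider (2009). For the adaptive estimator it weakens both $\lambda_n/n\to0$ and $\sqrt n\sigma_n\to\infty$. For the integrative estimator, the choice $\lambda_n=n^{3/4}$, $\sigma_n=1/n$ meets the original conditions but violates (7). The original assertion therefore fails for the global minimizer and has to be read as concerning a local one.

## 5. Comparison with existing procedures

Take $B=I$ and Gaussian errors with $\Gamma=I$. A selector is *rotation-invariant* if it is unchanged when $Z$ is multiplied on the right by an orthogonal matrix. Examples are the group lasso, group SCAD, group MCP, group subset selection and the adaptive group lasso with Euclidean weights, under invariant rules for tuning and initialization.

A selector is *time-by-time* if it has the form $\bigcup_j\hat S_j$, where $\hat S_j$ uses only column $j$ of $Z$. Examples are a separate lasso, thresholded lasso or subset selection at each time.

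**Proposition 5.1.** *Let $s,J\ge2$, $n>P>4s^2$ and $\delta\le1/20$. There is a design with $\phi\ge2n/5$ and $\kappa\le17n/16$ on which the error on $\mathcal C(a)$ exceeds $\delta$*

1. *for every rotation-invariant selector, if $a\le J^{1/4}/\sqrt n$;*
2. *for every time-by-time selector, if $a\le\frac18\sqrt{s\log\{P/(4s^2)\}/n}$.*

On the same design, Theorem 4.1 gives error at most $\delta$ at $a=2\sqrt{5\log(4PJ/\delta)/n}$. For instance, let $J=s^2$ and $P=s^3$ with $s$ large. Both families then need $a\gtrsim\sqrt{s/n}$, whereas the extremum weights need only $a\asymp\sqrt{(\log s)/n}$.

## 6. Conclusion

Under a sparse eigenvalue condition and sub-Gaussian errors, the extremum weights of Pan and Zhao (2016) select time-varying effects at a signal strength in which the group size appears only through a logarithm. For Gaussian errors with known covariance and well-conditioned designs, selecting among correlated markers is as hard, up to a constant, as testing one function at a Bonferroni level, whatever the class of effects.

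The results have limitations. They assume common observation times and an upper bound $s$ on the number of active markers. The high-dimensional guarantee for (4) concerns a specified local minimizer, and finding it takes up to $2\sum_{k\le s}\binom Pk$ least squares fits. We do not know whether a polynomial-time method attains the same threshold under these assumptions. The constants 2 and 13 are not claimed to be sharp.

## Appendix A. Proofs

Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\bar\Phi^{-1}(\alpha)$. When the true set $S=S(\Theta)$ is compared with $S'\ne S$, put $k=|S'\setminus S|$, $\ell=|S\setminus S'|$ and $U=S\cup S'$. Since $S\subset U$ and $X'\mathbf 1=0$, (1) gives

$$\tilde\Theta^U=\Theta_U+\zeta,\qquad \zeta=\Omega_UX_U'\Xi,\qquad \Omega_U\preceq\phi^{-1}I. \tag{8}$$

### A.1. Proof of Proposition 3.1

Let $\hat\Theta$ be either estimator, $H=\hat\Theta-\tilde\Theta$ and $m=\sqrt\kappa\|B\|_{\rm op}$. The vector $x_p'(Y-X\tilde\Theta B)B'$ vanishes for $p\in\hat S$ and has norm at most $G$ otherwise. For $p\notin\hat S$, the weight is 1 in (3), and at least $e^{-1/2}>0.6$ in (4) on the box. Both penalties equal $\eta$ at $\tilde\Theta$. Comparing objective values gives

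$$\|XHB\|_F^2+(0.6\lambda-2G)\sum_{p\notin\hat S}\|H_p\|\le\eta,$$

so $\|XHB\|_F^2\le\eta<1$.

Suppose $H_p\ne0$ for some $p\notin\hat S$. Multiply this row by $1-t$, a change that stays in the box for $0\le t\le1$. The derivative of SSE at $t=0$ is at most $2(G+m)\|H_p\|$. The derivative of the penalty is $-\lambda\|H_p\|$ in (3). In (4), with $u=\|H_p\|_\infty/\sigma\le1/2$, it is

$$-\lambda\|H_p\|e^{-u}(1-u)\le-0.3\lambda\|H_p\|.$$

Since $0.3\lambda>2(G+m)$, the objective decreases, a contradiction.

Hence $H$ is supported on $\hat S$, and $\phi b\|H\|_F^2\le\eta$. By (6), $\|H\|_F<\sigma/2$. So no row in $\hat S$ vanishes, and $\hat\Theta^I$ is interior to the box. ∎

### A.2. Proof of Theorem 4.1, part 1

Fix $D\subset U$, and for each $p\in D$ fix an index $j_p$ and a sign $e_p$. Then $W=\sum_{p\in D}e_p\zeta_{pj_p}$ can be written as $\sum_i\xi_iu_i$, where the deterministic vectors $u_i$ satisfy

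$$\sum_iu_i'\Gamma u_i=\sum_{p,q\in D}(\Omega_U)_{pq}\Lambda_{pq},\qquad \Lambda_{pq}=e_pe_q\Gamma_{j_pj_q}.$$

The matrix $\Lambda$ is positive semidefinite with trace at most $|D|v^2$. By (8), the sum is at most $|D|v^2/\phi$. Independence and (2) now give

$$\mathbb P(W\ge t)\le\exp\{-\phi t^2/(2|D|v^2)\},\qquad t>0. \tag{9}$$

For $p\in S$, choose $j_p$ and $e_p$ with $-e_p\Theta_{pj_p}\ge\tau+\tau_0$. Then $g(\tilde\Theta^U_p)\ge\tau_0-e_p\zeta_{pj_p}$. For $q\in S'\setminus S$ we have $g(\tilde\Theta^U_q)\le\max_{j,e}e\zeta_{qj}-\tau_0$.

Suppose that $S$ does not beat $S'$, and take $D=S\triangle S'$. Then $W\ge(k+\ell)\tau_0$ for at least one of the $(2J)^k$ choices of $(j_q,e_q)_{q\in S'\setminus S}$. By (9), this has probability at most

$$(2J)^k\Big(\frac{\delta}{4PJ}\Big)^{k+\ell}\le\Big(\frac\delta{2P}\Big)^{|S\triangle S'|}.$$

Summing over $S'\ne S$ gives at most $(1+\delta/(2P))^P-1\le e^{\delta/2}-1\le\delta$. Thus $\hat S=S$ with probability at least $1-\delta$, and Proposition 3.1 gives the supports.

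Finally, apply (9) with $U=S$ and $|D|=1$. The at most $sJ$ entries of $\tilde\Theta^S-\Theta_S$ are all bounded in absolute value by $v\sqrt{2\log(2sJ/\delta)/\phi}$ with probability at least $1-\delta$. Proposition 3.1 contributes the term $\sigma/2$. ∎

### A.3. Proof of Theorem 4.2

**Part 1.** Given $V\sim N(\theta,\Gamma/\kappa)$, draw $p$ uniformly from $\{1,\dots,P\}$. Add independent noise to obtain a row vector $V^*\sim N(\theta,\Gamma/\|x_p\|^2)$. With a fresh error matrix $\Xi$, set

$$Z=x_pV^*+\big(I-x_px_p'/\|x_p\|^2\big)\Xi.$$

Given $p$, this matrix follows (1) with zero intercept, with row $p$ equal to $\theta$ and with all other rows zero. Reject if the selector returns $\{p\}$.

For $\theta\in\mathcal A$, the rejection probability is at least $1-\delta$. For $\theta=0$, $Z$ is independent of $p$ and the selector returns a nonempty set with probability at most $\delta$. The rejection probability is then at most $\delta/P$.

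**Part 2.** After a linear change of coordinates we may take $\Gamma=I$.

*Step 1: reducing both errors of the test.* Let $\psi$ be the given test for noise variance $13/\phi$. With $\xi$ standard normal, put

$$f(y)=\mathbb E\,\psi\big(y+\sqrt{12/\phi}\,\xi\big),\qquad F=\Phi^{-1}\circ f.$$

The test is not almost everywhere constant, so $0<f<1$. The Neyman–Pearson lemma gives $f(y')\le\Phi\{F(y)+\sqrt{\phi/12}\,\|y'-y\|\}$. Hence, for $V\sim N(\theta,I/\phi)$, $F(V)$ is a $12^{-1/2}$-Lipschitz function of a standard normal vector.

The mean of $f(V)$ is the rejection probability of $\psi$. By Markov's inequality,

$$\mathbb P_0\{F(V)\le-z_{2\delta/P}\}\ge\tfrac12,\qquad \mathbb P_\theta\{F(V)\ge z_{2\delta}\}\ge\tfrac12\quad(\theta\in\mathcal A).$$

We use the Gaussian isoperimetric inequality in the following form (Ledoux, 2001). If a $c$-Lipschitz function of a standard normal vector is at most $M$ with probability at least $1/2$, then it is at least $M+r$ with probability at most $\bar\Phi(r/c)$, for every $r>0$.

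Put $\Delta=z_{2\delta/P}+z_{2\delta}$. Let $\psi^*$ reject when $F(V)$ exceeds the midpoint of $-z_{2\delta/P}$ and $z_{2\delta}$. Both error probabilities of $\psi^*$ are at most $\bar\Phi(\sqrt3\Delta)\le\frac12e^{-3\Delta^2/2}$.

To bound $\Delta$, let $x=z_{2\delta/P}$, so that $x\ge z_{2\delta}\ge1.28$. Jensen's inequality gives

$$\bar\Phi(x)=\tfrac12e^{-x^2/2}\,\mathbb Ee^{-x|N(0,1)|}\ge\tfrac12e^{-x^2/2-0.8x}.$$

Therefore

$$\log(P/\delta)\le\log4+x^2/2+0.8x\le(x+1.28)^2/2\le\Delta^2/2.$$

Both errors of $\psi^*$ are thus at most $\frac12(\delta/P)^3\le\delta^2/(36sP)$.

*Step 2: the score.* Set $g=\log(6s/\delta)$ where $\psi^*$ rejects, and $g=-\log(6P/\delta)$ elsewhere. For $\theta\in\mathcal A$,

$$\mathbb E_0e^{g(V)}\le\frac{\delta^2}{36sP}\cdot\frac{6s}\delta+\frac\delta{6P}=\frac\delta{3P},\qquad \mathbb E_\theta e^{-g(V)}\le\frac\delta{6s}+\frac{\delta^2}{36sP}\cdot\frac{6P}\delta=\frac\delta{3s}.$$

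*Step 3: the comparisons.* By (8), the added noise is well defined. After it is added, the rows of $\tilde\Theta^U$ are independent $N(\Theta_p,I/\phi)$ vectors. Markov's inequality shows that $S$ fails to beat $S'$ with probability at most

$$\mathbb E\exp\Big\{\sum_{q\in S'\setminus S}g(\tilde\Theta^U_q)-\sum_{p\in S\setminus S'}g(\tilde\Theta^U_p)\Big\}\le\Big(\frac\delta{3P}\Big)^k\Big(\frac\delta{3s}\Big)^\ell .$$

The sum over $S'\ne S$ is at most $(1+\delta/(3P))^P(1+\delta/(3s))^s-1\le e^{2\delta/3}-1\le\delta$. ∎

### A.4. Proof of Theorem 4.1, part 2

Suppose that a selector has error at most $\delta$. Theorem 4.2(1) gives a test for noise covariance $\Gamma/\kappa$. By adding noise, we obtain one for covariance $\lambda_{\min}(\Gamma)I/\kappa$. After rescaling, we have a test $\psi$ for $V\sim N(\theta,I)$ with size at most $\delta/P$. It has power at least $1-\delta$ whenever $\theta$ is $\mu$ times a coordinate vector, where $\mu=a\sqrt{\kappa/\lambda_{\min}(\Gamma)}$ and $\mu^2\le2\log(PJ)$.

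Let $R_j=e^{\mu V_j-\mu^2/2}1\{V_j\le\mu\}$, and let $\bar R$ be their average. Under $\theta=0$ the $R_j$ are independent, have mean $1/2$, and are bounded by $e^{\mu^2/2}\le PJ$. Thus $\mathrm{Var}_0\,\bar R\le P$.

Under the $j$th alternative, $V_j>\mu$ has probability $1/2$. By the Cauchy–Schwarz inequality, the average power is at most

$$\tfrac12+\mathbb E_0(\psi\bar R)\le\tfrac12+\tfrac12\mathbb E_0\psi+\sqrt{\mathbb E_0\psi\cdot\mathrm{Var}_0\bar R}\le\tfrac12+\delta+\sqrt\delta<1-\delta,$$

a contradiction. ∎

### A.5. Proof of Theorem 4.3

Put $L_n=\lambda_n/\sqrt n$, $H=\hat\Theta-\Theta$ and $N=X'\Xi BB'$. Then $\|N\|_F=O_p(\sqrt n)$ and

$$\mathrm{SSE}(\hat\Theta)-\mathrm{SSE}(\Theta)=\|XHB\|_F^2-2\langle N,H\rangle,\qquad \|XHB\|_F^2\asymp n\|H\|_F^2 .$$

Let $u_p$ be the extremum in the $p$th weight, namely $\|\hat\Theta_p\|_\infty$ or $\|\hat\Theta^0_p\|_\infty$. Setting a nonzero row of $\hat\Theta$ to zero cannot lower the objective. Hence, for a constant $C$,

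$$\hat\Theta_p\ne0\quad\Longrightarrow\quad\lambda_ne^{-u_p/\sigma_n}\le C\big(\|N\|_F+n\|H\|_F+n\|\hat\Theta_p\|\big). \tag{10}$$

*Sufficiency.* Let $2t$ be the smallest extremum among the nonzero rows of $\Theta$, with $t=1$ if there are none. Put $b_n=\lambda_ne^{-t/\sigma_n}$. The last condition in (7) and $\sigma_n\to0$ give $b_n=o(n)$. The penalty at $\Theta$ is $O_p(b_n)$, so comparison with $\Theta$ shows that $H\to0$ in probability. In particular, all active rows are selected with probability tending to one.

Within sup-norm distance $t/2$ of an active row, the integrative penalty has Lipschitz constant at most $\lambda_ne^{-3t/(2\sigma_n)}(1+C/\sigma_n)$, which is eventually below $b_n$. The adaptive penalty on such a row is $b_n$-Lipschitz with probability tending to one. A second comparison with $\Theta$ gives $\|H\|_F=O_p(n^{-1/2}+b_n/n)$.

For a null row, the right side of (10) is therefore $O_p(\max\{\sqrt n,b_n\})$. There are two cases.

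- Along indices with $b_n>\sqrt n$, the left side divided by $b_n$ is $e^{(t-u_p)/\sigma_n}$, which diverges because $u_p\to0$ in probability.
- Along indices with $b_n\le\sqrt n$, we have $u_p=O_p(n^{-1/2})$, so $u_p/\sigma_n=o_p(\log L_n)$ by (7). The left side divided by $\sqrt n$ is $L_n^{1-o_p(1)}$, which also diverges.

Hence each null row is estimated as zero with probability tending to one.

*Necessity.* Take $\Theta=0$ and $K\ge1$. Compare zero with the matrix whose only nonzero entry is $K/\sqrt n$, in position $(1,1)$. If zero is a minimizer, then

$$L_ne^{-u/\sigma_n}\ge2N_{11}/\sqrt n-CK,$$

where $u=K/\sqrt n$ for (4) and $u\ge|\hat\Theta^0_{11}|$ for (3).

The pair $(N_{11}/\sqrt n,\sqrt n\hat\Theta^0_{11})$ is centered Gaussian, and its covariance converges to a limit with positive diagonal. So the event that $2N_{11}/\sqrt n>(C+1)K$ and $\sqrt n|\hat\Theta^0_{11}|>K$ has probability bounded away from zero. Sparsistency then forces $L_n\exp\{-K/(\sqrt n\sigma_n)\}\ge K$ for all large $n$. As $K$ is arbitrary, the first two conditions in (7) follow.

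Finally, suppose that $\sigma_n\log(\lambda_n/n)\ge t>0$ along a subsequence. Let $\Theta$ have the single nonzero entry $\Theta_{11}=t/2$. Consistency gives $\hat\Theta_1\ne0$ and $u_1\le3t/4$ with probability tending to one. The left side of (10) is then at least $ne^{t/(4\sigma_n)}$, while the right side is $O_p(n)$. This is a contradiction. ∎

### A.6. Proof of Proposition 5.1

Let $f_1,\dots,f_P$ be orthonormal vectors orthogonal to $\mathbf 1$. Set

$$x_1=\sqrt nf_1,\qquad x_q=\sqrt n\{f_q+f_1/(4\sqrt s)\}\quad(q\ge2).$$

Then $\kappa\le17n/16$. If $h$ has at most $2s$ nonzero entries, then $\|Xh\|\ge\sqrt n(1-\sqrt2/4)\|h\|$, so $\phi\ge2n/5$.

We use the fact that $1+\chi^2\le e^{1/2}$ implies a total variation distance of at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. In each part, suppose that the selector has error at most $\delta$.

**Part 1.** By invariance, the selector returns $\{1\}$ with probability at least $1-\delta$ whenever $\Theta_1$ is the only nonzero row and $\|\Theta_1\|=a$. Draw the entries of $\Theta_1$ independently and uniformly from $\pm a/\sqrt J$. Relative to $\Theta=0$, this mixture has

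$$1+\chi^2=\cosh(na^2/J)^J\le\exp\{n^2a^4/(2J)\}\le e^{1/2}.$$

But the selector shows that the total variation distance is at least $1-2\delta$, a contradiction.

**Part 2.** Put $r=s-1$. Choose $r$ disjoint blocks in $\{2,\dots,P\}$, each of size $M=\lfloor(P-1)/r\rfloor\ge P/(2s)$. Let $A$ contain one uniformly chosen index from each block.

Let $\Theta^{(0)}$ equal $a$ in column 2 on the rows in $A$, and zero elsewhere. Form $\Theta^{(1)}$ from it by changing column 1 to $a$ in row 1 and $-4a\sqrt s/r$ on the rows in $A$. Both matrices belong to $\mathcal C(a)$, and marker 1 is active only in the second.

Under $\Theta^{(0)}$, each of the events $\{1\in\hat S_1\}$ and $\{1\in\bigcup_{j\ge2}\hat S_j\}$ has probability at most $\delta$. The second event has the same probability under $\Theta^{(1)}$. Hence $\mathbb P(1\in\hat S_1)\ge1-2\delta$ under $\Theta^{(1)}$. After averaging over $A$, the two laws of column 1 of $Z$ are at total variation distance at least $1-3\delta$.

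That column has mean zero under $\Theta^{(0)}$. Under $\Theta^{(1)}$ the $f_1$ components cancel, and its mean is $-\mu\sum_{q\in A}f_q$ with $\mu=4a\sqrt{ns}/r\le8a\sqrt{n/s}$. The assumption on $a$ gives $e^{\mu^2}\le P/(4s^2)$, so

$$1+\chi^2=\Big(1+\frac{e^{\mu^2}-1}{M}\Big)^r\le\exp\big(re^{\mu^2}/M\big)\le e^{1/2},$$

a contradiction. ∎
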